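# Rewarding Ad Viewers with Data Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile operator can give users data for watching ads and sell their attention to advertisers. In the model of Yu, Wei, and Berry, every ad earns a fixed amount of data, and advertising wear-out may force the operator to pay for ad slots that it cannot sell. We ask whether the reward per ad should be random. Although the users are risk averse, randomization can multiply the operator's revenue.

Suppose first that only subscribers are rewarded. Under logarithmic utility, all-or-nothing lotteries dominate all other lotteries, for every type distribution and capacity. Under logarithmic or generalized α-fair utility, with tight capacity and sufficiently valuable ads, lotteries raise revenue by a factor of at most $2/s$, where $s$ is the fraction of slots sold under the best fixed reward. This bound is sharp for every $s$. For the parameters of the original paper's first scheme comparison, at one tight capacity, the gain is 44%.

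When all users are rewarded, a lottery also makes the data plan a form of insurance. With unlimited capacity and logarithmic utility, it can earn almost twice as much as every deterministic nonlinear reward schedule common to all users, and never more than twice.

## I. Introduction

Data rewards let an operator turn spare network capacity into advertising revenue. Yu, Wei, and Berry [1] studied this market under two schemes. *Subscription-Aware Rewarding (SAR)* reserves the rewards for data plan subscribers, and *Subscription-Unaware Rewarding (SUR)* opens them to everyone. In both, the operator announces how much data one ad earns.

This single number determines both how many users watch ads and how many ads each of them watches. Because repeated ads wear out, advertisers prefer many light viewers to a few heavy ones. However, a reward that attracts many viewers also makes the keenest ones watch too much. The operator in [1] then fills the unsold slots with other content, and still pays for them with scarce data.

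We study a different response. The operator pays a larger reward, but only to the winners of a lottery drawn after the ads have been watched. The mean reward then controls who watches, and the winning probability controls how much they watch. Table I shows the effect with the parameters of [1, Fig. 5(a)] and a capacity of $0.7$ per user. Both rewards use the same amount of data, and the lottery earns 44% more.

**Table I. Example of a Reward Lottery (SAR Scheme)**

| Reward | Winning probability | Users who watch | Slots sold | Ad price | Revenue per user |
|---|---|---|---|---|---|
| Best sure reward | 1 | 34.5% | 40.3% | 2.50 | 51.1 |
| Best lottery | 0.171 | 62.8% | 100% | 3.07 | 73.6 |

### A. Our Contributions

We let the operator choose any distribution for the unit data reward, and otherwise keep the model of [1]. Users maximize expected utility.

**I. Design of the Lottery (Theorems 1 and 2):** *Under the SAR scheme with logarithmic utility, one prize is enough, whatever the type distribution and capacity.* Among rewards that recruit no new subscribers, this extends to a class of utilities that includes the generalized α-fair ones. It can fail for exponential utility, where two prizes may earn almost twice as much as one.

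**II. Value of Randomization (Theorem 3):** *The fraction $s$ of slots that the operator currently sells bounds what a lottery can gain.* We consider the SAR scheme with the same class of utilities, tight capacity, and sufficiently valuable ads. The sharp bound on the revenue ratio is $2/s$. In particular, the gain over the optimal SAR reward of [1] is unbounded.

**III. Lotteries Versus Nonlinear Rewards (Theorems 4 and 5):** *A nonlinear schedule can replace a lottery under the SAR scheme, but not always under the SUR scheme.* Consider logarithmic utility. Under SAR with an increasing hazard rate, a lottery recovers at least $1/2$ of the ad revenue of any concave schedule that recruits no new subscribers. For uniform types it recovers $3/4$. Under SUR with unlimited capacity, a lottery can outperform all deterministic schedules by a factor of up to $2$. All three constants are sharp.

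### B. Related Work

*1) Data Rewards and Ad-Supported Services:* The closest work is [1], whose optimal deterministic rewards are our first benchmark. Xiong *et al.* [2] designed data reward contracts for users with multi-dimensional private information. Recent papers study screening on ad-supported platforms [3], [4]. To our knowledge, a random reward per ad has not been analyzed in the presence of wear-out.

*2) Lotteries in Networks:* Loiseau *et al.* [5] proposed a fixed-budget congestion rebate that can be run as a lottery. Phade and Anantharam [6] allocated bandwidth by lottery to users who weight probabilities nonlinearly. Our users have no taste for gambling.

*3) Random Incentives:* It is known that random tax rates can help a planner facing risk-averse agents [7], [8]. Ederer, Holden, and Meyer [9] showed that uncertain piece rates balance one agent's efforts across tasks. Our lotteries instead spread ad watching across users and protect the sales of a substitute product. The role of the prudence threshold $2$ for random returns goes back to Rothschild and Stiglitz [10]. Lemma 1 is a standard star-order comparison [11], and the first part of Lemma 2 is a form of the dispersivity theorem of Lewis and Thompson [12]. We include short proofs of both.

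## II. Model

We normalize the mass of users to one, so revenues and capacity are measured per user.

### A. Network Operator

The operator has capacity $C$ and sells a given plan with fee $F>0$ and data amount $Q>0$. It chooses an ad price $p$ and a *reward lottery*, which is a random variable $\Omega\ge0$ with mean $\omega\in(0,\infty)$. A user who watches $x$ ads receives $\Omega x$ units of data.

Each user gets one independent draw. The draw is revealed after the user has made its subscription and ad watching decisions, and before it consumes the data. Since there is a continuum of users, total traffic equals its expectation.

The *all-or-nothing lottery* $(\omega,\varepsilon)$ pays $\omega/\varepsilon$ per ad with probability $\varepsilon\in(0,1]$, and zero otherwise. The case $\varepsilon=1$ is the *sure reward* $\omega$ of [1].

### B. Users

A user's type $\theta$ has a positive density $g$ on $[0,\theta_{\max}]$, and $\bar G(\theta)=\int_\theta^{\theta_{\max}}g$. The user chooses a subscription decision $r\in\{0,1\}$ and an *ad load* $x\ge0$ to maximize
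$$\theta\,\mathbb E\,u(Qr+\Omega x)-Fr-\Phi x,$$
where $\Phi>0$. Under the SAR scheme, $x>0$ requires $r=1$.

As in [1], $u$ is strictly increasing, strictly concave, and twice differentiable, with $u(0)=0$, $u'(\infty)=0$, and $\theta_{\max}>\frac{u'(0)F}{u'(Q)u(Q)}$. Without rewards, the subscribers are the types above $\theta_0=F/u(Q)$, and the revenue is $R_0=F\bar G(\theta_0)$. We assume that the *spare capacity* $\Delta=C-Q\bar G(\theta_0)$ is positive. For logarithmic utility $u(z)=\ln(1+z)$, we write $m=1+Q$.

### C. Advertisers

For a profile $x(\theta)$ of ad loads, define
$$M_j(x)=\int x(\theta)^jg(\theta)\,d\theta,\qquad J(x)=\frac{M_1(x)^2}{M_2(x)}.$$
Thus $M_1$ is the number of ad slots. We call $J$ the *effective reach*. It is invariant under rescaling of $x$, and by Cauchy–Schwarz it is at most the mass of viewers.

There are $K$ advertisers with ad value $B>0$ and wear-out parameter $A>0$. Each buys $(B-p)_+J/(2A)$ slots [1, Proposition 2]. Let $a=2A/K$ and $\varphi(y)=By-ay^2$. Selling $n$ slots in total requires the price $B-an/J$, so the optimal ad revenue is
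$$W(x)=\max_{0\le n\le M_1}\Big(Bn-\frac{an^2}{J}\Big)=\max_{0\le s\le1}\int\varphi\big(sx(\theta)\big)g(\theta)\,d\theta,\tag{1}$$
with $W(0)=0$. The maximizing *fill rate* is $s=\min\{1,BJ/(2aM_1)\}$, and the corresponding price is at least $B/2$. The revenue $W$ is nondecreasing in $M_1$ and in $J$, and
$$W\le BM_1,\qquad W\le VJ,\qquad\text{where } V=\max\varphi=\frac{B^2}{4a}.\tag{2}$$

### D. Two-Stage Stackelberg Game

In Stage I, the operator commits to the lottery and the price. In Stage II, users and advertisers respond. The operator maximizes $F\int rg+W(x)$ subject to $\int(Qr+\omega x)g\le C$.

We denote the supremum by $\Pi^{\rm L}$ under the SAR scheme and by $\hat\Pi^{\rm L}$ under the SUR scheme. The best SAR revenue from sure rewards is $\Pi^{\rm SAR}$. All proofs are in the appendices.

## III. Subscription-Aware Rewarding

### A. Users' Decisions in Stage II

Let $x_\Omega(\theta)$ be the load that type $\theta$ would choose as a subscriber. We write $x_\omega$ for this function under the sure reward $\omega$. Define
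$$\theta_1=\frac{\Phi}{\omega u'(Q)},\qquad \omega_B=\frac{\Phi}{\theta_0u'(Q)}.$$

**Proposition 1.** *Under the SAR scheme:*

*(i) $x_\Omega(\theta)=0$ for $\theta\le\theta_1$. For $\theta>\theta_1$, it is the unique solution of*
$$\theta\,\mathbb E[\Omega u'(Q+\Omega x)]=\Phi.\tag{3}$$

*(ii) The subscribers are the types $\theta\ge\tau$, where $\tau$ is the unique solution of*
$$u(Q)+\Phi\int_0^\tau\frac{x_\Omega(\theta)}{\theta^2}\,d\theta=\frac F\tau.\tag{4}$$
*If $\omega\le\omega_B$, then $\tau=\theta_0$. Otherwise $\theta_1<\tau<\theta_0$.*

*(iii) The all-or-nothing lottery $(\omega,\varepsilon)$ gives $x_\Omega=\varepsilon x_\omega$.*

We call a lottery *neutral* if $\omega\le\omega_B$, since it then recruits no new subscribers.

Part (iii) explains Table I. Suppose a neutral sure reward $\omega$ has fill rate $s<1$. The lottery $(\omega,s)$ has the same viewers and earns the same revenue, but gives away only a fraction $s$ of the data. The operator can spend the savings on a higher mean reward, which attracts more viewers.

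To compare general lotteries, we use the *partial relative prudence*
$$\rho(z)=-\frac{z\,u'''(Q+z)}{u''(Q+z)}.$$
We say that $u$ has *increasing prudence* if it is three times continuously differentiable, $u''<0$, and $\rho$ is nondecreasing. All three families in [1] have this property:

- Logarithmic utility has $\rho(z)=2z/(m+z)\le2$.
- Generalized α-fair utility, $u'(z)=(z+\mu)^{-\alpha}$ with $0<\alpha<1$ and $\mu>0$, has $\rho(z)=(1+\alpha)z/(Q+\mu+z)\le2$.
- Exponential utility, $u(z)=1-e^{-\gamma z}$, has $\rho(z)=\gamma z$, which is unbounded.

**Lemma 1.** *Let $\xi$ and $x=h\xi$ be bounded nonnegative profiles with $M_1(x)>0$. If $\xi$ is nondecreasing and $h$ is nondecreasing on $\{\xi>0\}$, then $J(x)\le J(\xi)$.*

**Lemma 2.** *Suppose $u$ has increasing prudence and $\mathbb E\,\Omega\le\omega'$. Then $x_\Omega/x_{\omega'}$ is nondecreasing on $\{x_{\omega'}>0\}$. If also $\rho\le2$, then $x_\Omega\le x_{\omega'}$.*

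### B. Operator's Decisions in Stage I

The operator optimizes over all prize distributions. For logarithmic utility, this problem reduces to a search over two numbers.

**Theorem 1.** *Let $u(z)=\ln(1+z)$, and let $g$ be arbitrary. Under the SAR scheme, for every lottery $\Omega$ there is an all-or-nothing lottery with the same subscribers, the same number of ad slots, no more traffic, and at least the same revenue. The revenue is strictly higher unless $\Omega$ is itself all-or-nothing or nobody watches ads.*

The difficulty is that changing the lottery moves the subscription threshold, and extra subscribers may violate the capacity constraint. The proof therefore adjusts the prize and the winning probability together, holding both the threshold and the number of slots fixed. For neutral lotteries the threshold does not move, and we can treat more utilities.

**Theorem 2.** *Suppose $u$ has increasing prudence. Under the SAR scheme, let $\Omega$ be a neutral lottery with mean $\omega$ under which some users watch ads. Assume that either (i) $\rho\le2$, or (ii) the sure reward $\omega$ leaves slots unsold. Then some all-or-nothing lottery with mean $\omega$ earns at least as much as $\Omega$, generates no more traffic, and sells every slot.*

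Conditions (i) and (ii) cannot both be dropped.

**Proposition 2.** *Let $u(z)=1-e^{-z}$. For every $c<2$, there is a market with $C=\infty$ in which, under the SAR scheme, a neutral lottery with two positive prizes earns more than $c$ times the revenue of every all-or-nothing lottery.*

For uniform types, we can solve the operator's problem explicitly over a range of parameters.

**Proposition 3.** *Let $u(z)=\ln(1+z)$ and $\theta\sim\mathcal U[0,\theta_{\max}]$. Define*
$$k=\frac{\Delta\theta_{\max}}{\Phi m},\qquad q=\Big(1+\frac{3B}{4ak}\Big)^{-1/2},\qquad\omega^*=\frac{\Phi m}{\theta_{\max}(1-q)},\qquad\varepsilon^*=\frac{2\Delta(1-q)}{mq^2}.$$
*Suppose that $\varepsilon^*\le1$, $q\le\bar G(\theta_0)$, and $\frac{B(1-q)}{\omega^*(1+q)}\ge\frac FQ$. Then $(\omega^*,\varepsilon^*)$ is optimal among all lotteries under the SAR scheme. It attracts a mass $q$ of viewers, sells every slot at the price $B/(1+q)$, and earns*
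$$\Pi^{\rm L}=R_0+kB\,\frac{1-q}{1+q}.$$

**Example 1.** Take $F=30$, $Q=0.8$, $\theta_{\max}=155$, $\Phi=0.3$, $K=23$, $A=0.6$, and $B=5$, as in [1], and let $C=0.7$. Then $R_0\approx20.12$, $\Delta\approx0.1634$, $k\approx46.91$, $q\approx0.628$, and $\varepsilon^*\approx0.171$. The last two conditions of Proposition 3 read $0.628\le0.671$ and $121.7\ge37.5$. Hence $\Pi^{\rm L}\approx73.64$.

The best sure reward exhausts the capacity [1, Proposition 4]. Its mass of viewers $q_C\approx0.345$ solves $mq_C^2=2\Delta(1-q_C)$, and its fill rate is about $0.403$. Hence $\Pi^{\rm SAR}=R_0+\frac34Vq_C\approx51.11$.

## IV. Subscription-Unaware Rewarding

Under the SUR scheme, rewards compete with the data plan. Once a sure reward exceeds $\Phi Q/F$, nobody subscribes [1, Proposition 5]. A lottery weakens this competition, because the plan protects a user against losing.

Let $U(\theta,y)=\max_{x\ge0}\{\theta\,\mathbb E\,u(y+\Omega x)-\Phi x\}$. A user's willingness to pay for the plan is $w(\theta)=U(\theta,Q)-U(\theta,0)$.

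**Proposition 4.** *For every utility function and every lottery with mean $\omega$,*
$$w_0(\theta):=\int_0^Q\min\Big\{\theta u'(y),\frac\Phi\omega\Big\}dy\ \le\ w(\theta)\ \le\ \theta u(Q).$$
*The all-or-nothing lottery $(\omega,\varepsilon)$ gives $w(\theta)=(1-\varepsilon)\theta u(Q)+\varepsilon w_0(\theta)$.*

Among all lotteries with a given mean, the sure reward therefore does the most damage to the plan's value. Moreover, for $\varepsilon<1$, every type above $\theta_0/(1-\varepsilon)$ subscribes, however large the prize is.

## V. Comparison Between Lotteries and Deterministic Rewards

### A. Sure Rewards

Let $\omega_C$ be the sure reward that exhausts the capacity under the SAR scheme [1, Proposition 3]. We consider markets in which
$$\omega_C\le\omega_B\qquad\text{and}\qquad\frac B{\omega_C}\ge\frac FQ.\tag{5}$$
The first condition says that capacity is too tight for a sure reward to recruit subscribers. The second says that, before wear-out, a unit of data earns at least as much through ads as through the plan.

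**Theorem 3.** *Suppose $u$ has increasing prudence with $\rho\le2$, and (5) holds. Then $\omega_C$ is an optimal sure reward. If it has fill rate $s$ and ad price $p$, then*
$$\frac{\Pi^{\rm L}}{\Pi^{\rm SAR}}\le\frac{\Pi^{\rm L}-R_0}{\Pi^{\rm SAR}-R_0}\le\frac B{ps}\le\frac2s.$$
*Conversely, fix any such $u$, any admissible $g,F,Q,\Phi,K$, and any $s\in(0,1]$. There are $A,B,C$ satisfying (5) for which the fill rate is $s$ and $\Pi^{\rm L}/\Pi^{\rm SAR}$ is arbitrarily close to $2/s$.*

In these markets, the entire gain comes from wear-out: as $A\to0$, we have $ps\to B$. On the other hand, a lottery can almost double the revenue even when the sure reward already sells every slot.

### B. Nonlinear Schedules Under the SAR Scheme

A *schedule* gives $S(x)$ units of data for $x$ ads with certainty. We require that $S$ be nondecreasing, that $S(0)=0$, and that the users' optimal choices exist. Concave schedules include caps on the number of rewarded ads.

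Under the SAR scheme, any lottery can be replaced by the schedule defined by $u(Q+S(x))=\mathbb E\,u(Q+\Omega x)$. This schedule induces the same decisions, and Jensen's inequality gives $S(x)\le\omega x$. For logarithmic utility it is concave, since $m+S(x)$ is a geometric mean of affine functions. The next theorem limits what is lost by using a lottery instead. The condition $S(x)\le\omega_Bx$ is the analogue of neutrality.

**Theorem 4.** *Let $u(z)=\ln(1+z)$, and suppose $\bar G$ is log-concave, i.e., the hazard rate is nondecreasing. Under the SAR scheme, let $S$ be a concave schedule with $S(x)\le\omega_Bx$. Then some all-or-nothing lottery has the same subscribers, generates no more traffic, and earns at least $1/2$ of the ad revenue of $S$. For uniform types, the fraction is $3/4$. Neither constant can be improved, even with arbitrary lotteries.*

Sure rewards have no such guarantee. The lotteries that give unbounded gains in the proof of Theorem 3 are neutral, so they can be replaced by schedules of this kind.

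### C. Nonlinear Schedules Under the SUR Scheme

Under the SUR scheme, subscribers and non-subscribers face the same reward rule. They may value a lottery differently, so the replacement above is no longer available. Let $\hat\Pi^{\rm S}$ be the supremum of the SUR revenue over all schedules, concave or not.

**Theorem 5.** *If $u$ is unbounded and $C=\infty$, then $\hat\Pi^{\rm L}\le2\hat\Pi^{\rm S}$. For $u(z)=\ln(1+z)$ and every $c<2$, there is a market in which an all-or-nothing lottery with finite traffic earns more than $c\,\hat\Pi^{\rm S}$. This remains true if the schedules may also use the ad slot differentiation of [1].*

The construction uses a large plan and concentrated types. In it, any deterministic reward that makes a typical subscriber watch many ads also makes that user cancel the plan. The lottery collects both the fee and the attention from the same user.

## VI. Conclusion

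We asked whether the data reward for an ad should be random, and found two reasons why it can pay. A lottery separates the number of viewers from their ad loads, which saves capacity under wear-out. It also preserves the value of the data plan when everyone is eligible for rewards.

Two design problems remain open. We have not determined the optimal prize distribution under the SUR scheme, or for non-neutral rewards beyond logarithmic utility. Our analysis also assumes one draw per user, and it would be useful to study users who can diversify over several SIM cards.

## Appendix A: Proof of Proposition 1

A subscriber's payoff is strictly concave in $x$. Its derivative is $\theta\,\mathbb E[\Omega u'(Q+\Omega x)]-\Phi$. This equals $\theta\omega u'(Q)-\Phi$ at zero and tends to $-\Phi$ by dominated convergence, which proves (i).

A subscriber's optimal payoff divided by $\theta$ is
$$\max_{x\ge0}\{\mathbb E\,u(Q+\Omega x)-\Phi x/\theta\}-F/\theta.$$
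The maximum equals $u(Q)$ for $\theta\le\theta_1$. By the envelope theorem, its derivative is $\Phi x_\Omega(\theta)/\theta^2$. The whole expression is therefore strictly increasing, and it vanishes exactly at the solution of (4). If $\theta_1\ge\theta_0$, that solution is $\theta_0$. Otherwise the expression is negative at $\theta_1$ and positive at $\theta_0$. This proves (ii).

For the lottery $(\omega,\varepsilon)$, equation (3) becomes $\theta\omega u'(Q+\omega x/\varepsilon)=\Phi$, which gives (iii). ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\beta=M_1(x)/M_1(\xi)$. There is a type $c$ such that $x\le\beta\xi$ below $c$ and $x\ge\beta\xi$ above $c$. Since $\int(x-\beta\xi)g=0$,
$$M_2(x)-\beta^2M_2(\xi)\ge2\beta\int\xi(x-\beta\xi)g=2\beta\int(\xi-\xi(c))(x-\beta\xi)g\ge0.$$
This is equivalent to $J(x)\le J(\xi)$. ∎

*Lemma 2.* Let $f(z)=u'(Q+z)$, and define $\kappa$ on $(0,f(0))$ by $\kappa(f(z))=-zf'(z)$. Then $\kappa'(f(z))=\rho(z)-1$. Since $f$ is decreasing and $\rho$ is nondecreasing, $\kappa$ is concave. As $\kappa$ is also positive, it is bounded, and $v/\kappa(v)$ is nondecreasing.

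Let $\tilde\Omega$ have the size-biased law $\mathbb P(\tilde\Omega\in dz)=z\,\mathbb P(\Omega\in dz)/\omega$. For $\theta>\theta_1$, equation (3) reads $\mathbb E f(\tilde\Omega x_\Omega)=v$, where $v=\Phi/(\omega\theta)$. Because $\kappa$ is bounded, we may differentiate under the expectation. With $v'=\Phi/(\omega'\theta)\le v$, Jensen's inequality gives
$$\theta\frac{d\ln x_\Omega}{d\theta}=\frac v{\mathbb E\,\kappa(f(\tilde\Omega x_\Omega))}\ge\frac v{\kappa(v)}\ge\frac{v'}{\kappa(v')}=\theta\frac{d\ln x_{\omega'}}{d\theta}.$$
Since $x_\Omega=0$ below $\theta_1$, the first claim follows.

If $\rho\le2$, then $\psi(z)=zf(z)$ satisfies $\psi''=(2-\rho)f'\le0$. A nonnegative concave function on $[0,\infty)$ is nondecreasing. Hence, for $y>0$,
$$\mathbb E[\Omega f(\Omega y)]=\mathbb E\,\psi(\Omega y)/y\le\psi(\omega'y)/y=\omega'f(\omega'y).$$
By (3), $x_\Omega\le x_{\omega'}$. ∎

## Appendix C: Proof of Theorem 1

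Write $x=x_\Omega$. We assume $\theta_1<\theta_{\max}$, since otherwise nobody watches ads and the sure reward $\omega$ suffices. By Proposition 1, the load functions of all-or-nothing lotteries are exactly the *ramps*
$$\ell(\theta)=\varepsilon(\theta-t)_+/\Phi,\qquad t>0,\quad0<\varepsilon\le1,$$
where the mean reward is $\Phi m/t$.

**Step 1: Shape of $x$.** Let $H=\Omega/(m+\Omega y)$. Above $\theta_1$, the function $x$ is the inverse of $T(y)=\Phi/\mathbb EH$. For $y>0$, we have $H\le1/y$ and $\partial H/\partial y=-H^2$. By Cauchy–Schwarz,
$$T'=\Phi\frac{\mathbb E[H^2]}{(\mathbb EH)^2}\ge\Phi,\qquad T''=2\Phi\frac{(\mathbb E[H^2])^2-\mathbb E[H]\,\mathbb E[H^3]}{(\mathbb EH)^3}\le0.$$
Thus $x$ is convex, with slopes in $[0,1/\Phi]$. If $\Omega$ is not all-or-nothing, then $T''<0$ and $x$ is strictly convex above $\theta_1$.

**Step 2: A matching ramp.** We construct a ramp $\ell$ with $t\ge\theta_1$ and subscription threshold $\tau$, and a type $c\ge\tau$, such that
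$$\int_\tau^{\theta_{\max}}(\ell-x)g=0,\qquad\ell\ge x\text{ on }[\tau,c],\qquad\ell\le x\text{ on }[c,\theta_{\max}].\tag{6}$$

If $\Omega$ is neutral, take $t=\theta_1$ and choose the slope to satisfy the first condition. The ratio $x(\theta)/(\theta-\theta_1)$ is nondecreasing above $\theta_1$ and at most $1/\Phi$. This gives $\varepsilon\le1$ and the other two conditions. The threshold remains $\theta_0$.

Now suppose $\theta_1<\tau<\theta_0$. Let $I(\xi)=\int_0^\tau\xi(\theta)\theta^{-2}d\theta$, so that $I(x)>0$. For $c\in[\tau,\theta_{\max}]$ and $t\in[\theta_1,\tau)$, define
$$\ell_{t,c}(\theta)=x(c)\frac{(\theta-t)_+}{c-t}.$$
The quantity $I(\ell_{t,c})$ is jointly continuous and strictly decreasing in $t$. It tends to zero, uniformly in $c$, as $t\uparrow\tau$. At $t=\theta_1$, it is at least $I(x)$ by convexity. Hence there is a unique $t(c)$ with $I(\ell_{t(c),c})=I(x)$, and $t(c)$ is continuous. Write $\ell_c=\ell_{t(c),c}$.

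We have $\ell_c=0\le x$ below $t(c)$. The equality $I(\ell_c)=I(x)$ therefore forces $\ell_c(b)\ge x(b)$ for some $b\in(t(c),\tau)$. The function $\ell_c-x$ is concave on $[t(c),\theta_{\max}]$, nonnegative at $b$, and zero at $c$. So it is nonnegative on $[b,c]$ and nonpositive above $c$. The slope of $\ell_c$ is
$$\frac{x(c)-\ell_c(b)}{c-b}\le\frac{x(c)-x(b)}{c-b}\le\frac1\Phi.$$
Thus $\ell_c$ is a ramp, and by (4) its subscription threshold is $\tau$.

Finally, $\int_\tau^{\theta_{\max}}(\ell_c-x)g$ is continuous in $c$. It is nonpositive at $c=\tau$ and nonnegative at $c=\theta_{\max}$. Some $c$ therefore satisfies (6).

**Step 3: Traffic and revenue.** The ramp has the same subscribers and the same number of slots as $\Omega$. Its mean reward is $\Phi m/t\le\omega$, so it generates no more traffic. Integrating over $[\tau,\theta_{\max}]$ and using (6),
$$\int(x^2-\ell^2)g=\int(x-\ell)^2g+2\int(\ell-\ell(c))(x-\ell)g\ge0.$$
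The inequality is strict when $x$ is strictly convex above $\theta_1$. For fixed $M_1>0$, the revenue (1) is strictly decreasing in $M_2$. ∎

## Appendix D: Proof of Theorem 2

Lemmas 1 and 2 give $J(x_\Omega)\le J(x_\omega)$. Let $n^\circ=BJ(x_\omega)/(2a)$ and $n=\min\{M_1(x_\Omega),n^\circ\}$. Under (i), Lemma 2 gives $M_1(x_\Omega)\le M_1(x_\omega)$. Under (ii), $n^\circ<M_1(x_\omega)$. In both cases, $\varepsilon=n/M_1(x_\omega)\le1$.

The lottery $(\omega,\varepsilon)$ has the same subscribers as $\Omega$. It creates $n\le M_1(x_\Omega)$ slots, so it generates no more traffic. Its effective reach is $J(x_\omega)$, and it sells every slot because $n\le n^\circ$. Its ad revenue is
$$\max_{0\le n'\le M_1(x_\Omega)}\Big(Bn'-\frac{an'^2}{J(x_\omega)}\Big)\ge W(x_\Omega).\qquad∎$$

## Appendix E: Proof of Proposition 2

Let $h$ be large and $\delta$ small. Set $Q=1$, $\Phi=1/e$, $F=\delta$, $B=1$, and $a=1/(2h)$. Then $\varphi$ peaks at $h$ with $V=h/2$, and (3) becomes $\theta\,\mathbb E[\Omega e^{-\Omega x}]=1$.

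Let $\beta=2/(eh)$. The type distribution is a mixture of uniform distributions, with mass $\beta$ on $[h^2-\delta,h^2]$, mass $\delta$ on $[0,h^2]$, and the remaining mass on $[1-\delta,1]$. We first let $\delta\to0$ and then let $h\to\infty$. The subscription revenue is at most $\delta$.

An all-or-nothing lottery gives loads of at most $(\ln\omega\theta)_+/\omega$. If $\omega\le1$, only types above $1$ watch ads, so $W\le V(\beta+\delta)$ by (2). If $\omega>1$, types below $1$ watch at most $1/e$ ads, and the others watch at most $1/e+2\ln h$. Then $W\le1/e+2(\beta+\delta)\ln h$. Both bounds tend to $1/e$.

Now let $\Omega=1/h$ with probability $e/h$, and $\Omega=e$ otherwise. For small $\delta$, this lottery is neutral and both main groups subscribe. For the types $h^2$ and $1$, equation (3) reads, respectively,
$$e^{1-x/h}+h^2(1-e/h)e^{1-ex}=1,\qquad h^{-2}e^{1-x/h}+(1-e/h)e^{1-ex}=1.$$
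The first equation forces $x>h$, and hence $x/h\to1$. The second gives $x\to1/e$. With $s=1$ in (1), each group contributes $1/e$ in the limit, for a total of $2/e$. ∎

## Appendix F: Proof of Proposition 3

The proposed lottery is neutral. It has $M_1=k(1-q)$ and $J=3q/4$, and its reward traffic is $\omega^*M_1=\Delta$. Since $4ak/3=Bq^2/(1-q^2)$, the price that sells every slot is $B-aM_1/J=B/(1+q)>B/2$. This gives the stated revenue.

For the upper bound, let
$$\lambda=\frac{B(1-q)}{\omega^*(1+q)}\ge\frac FQ,\qquad b=\frac{B(1-q)^2}{1+q}.$$
Consider any feasible lottery that generates ads, and write $\theta_1=t\theta_{\max}$ with $0<t<1$. Then $\lambda\omega=b/t$ and $\lambda\Delta=kb$. Applying Lemmas 1 and 2 to the profile $x_\Omega\mathbf 1_{\{\theta\ge\tau\}}$ gives $J\le J(x_\omega)=3(1-t)/4$.

Suppose the lottery recruits a mass $d$ of new subscribers and sells $n$ slots. Then $Qd+\omega n\le\Delta$, so its revenue in excess of $R_0$ is
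$$Fd+Bn-\frac{an^2}J\le\lambda\Delta+(B-\lambda\omega)n-\frac{an^2}J\le kb+\frac3{16a}(1-t)\Big(B-\frac bt\Big)_+^2.$$
Where the last term is positive, its derivative has the sign of $b(2-t)/t^2-B$. This expression is decreasing and vanishes at $t=1-q$. The bound is therefore at most
$$kb+kB\frac{q(1-q)}{1+q}=kB\frac{1-q}{1+q}.\qquad∎$$

## Appendix G: Proof of Proposition 4

Let $x$ be the maximizer in $U(\theta,y)$. By the envelope theorem,
$$\partial_yU=\theta\,\mathbb E\,u'(y+\Omega x)\le\theta u'(y).$$
If $\theta u'(y)\le\Phi/\omega$, then $x=0$ and equality holds. Otherwise $\theta\,\mathbb E[\Omega u'(y+\Omega x)]=\Phi$. Since $u'(y+\Omega x)$ is decreasing in $\Omega$, Chebyshev's covariance inequality gives $\partial_yU\ge\Phi/\omega$.

For an all-or-nothing lottery, the marginal utility is $\theta u'(y)$ after losing. By the first-order condition, it is $\min\{\theta u'(y),\Phi/\omega\}$ after winning. Integrating over $y\in[0,Q]$ proves all claims. ∎

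## Appendix H: Proof of Theorem 3

Let $M_C=\Delta/\omega_C$ and $J_C$ be the number of slots and the effective reach under $\omega_C$.

**Step 1: Upper bound.** A lottery with mean $\omega\le\omega_C$ is neutral. By Lemmas 1 and 2, it has $M_1\le M_C$ and $J\le J_C$, so it earns no more than $\omega_C$ does. In particular, $\omega_C$ is an optimal sure reward, and $\Pi^{\rm SAR}-R_0=psM_C$.

Now consider a feasible lottery with $\omega>\omega_C$ that recruits a mass $d\ge0$ of subscribers. By (2) and (5), its revenue in excess of $R_0$ is at most
$$Fd+BM_1\le\frac B{\omega_C}(Qd+\omega M_1)\le\frac{B\Delta}{\omega_C}=BM_C.$$
This proves the middle inequality. The other two follow from $\Pi^{\rm L}\ge\Pi^{\rm SAR}>R_0$ and $p\ge B/2$.

**Step 2: Sharpness.** Fix $B\ge F\omega_B/Q$ and let $\Delta\downarrow0$. Then $\omega_C$ decreases to $\omega_A=\Phi/(\theta_{\max}u'(Q))<\omega_B$, so (5) eventually holds. The mass of viewers tends to zero, and hence $J_C\to0$. For each $\Delta$, choose $A$ so that $a=BJ_C/(2sM_C)$. The sure reward then has fill rate $s$ and ad revenue $sBM_C/2$.

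Fix $\omega\in(\omega_A,\omega_B]$. For small $\Delta$, we have $\varepsilon=\Delta/(\omega M_1(x_\omega))\le1$. The lottery $(\omega,\varepsilon)$ is feasible and creates $n=\Delta/\omega\le M_C$ slots. Its ad revenue is at least
$$Bn-\frac{an^2}{J(x_\omega)}\ge Bn\Big(1-\frac{J_C}{2sJ(x_\omega)}\Big).$$
The ratio of this bound to $sBM_C/2$ tends to $(2/s)\,\omega_A/\omega$, and $\omega$ can be arbitrarily close to $\omega_A$.

Finally, multiply $A$ and $B$ by a common large constant. This preserves (5) and the fill rate, scales both ad revenues, and makes $R_0$ negligible. ∎

## Appendix I: Proof of Theorem 4

Let $M_1$, $M_2$, and $J$ refer to the loads under $S$. We assume $M_1>0$, since the claim is otherwise trivial. With $S'$ the right derivative, define
$$P(y)=\frac{\Phi m}{S'(y)},\qquad T(y)=P(y)\Big(1+\frac{S(y)}m\Big).$$
The function $P$ is nondecreasing, right-continuous, and at least $\theta_0$. Concavity gives $S(y)\ge yS'(y)$, so $T(y)\ge P(y)+\Phi y$.

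A subscriber watches more than $y$ ads exactly when $\theta>T(y)$. In particular, no type below $\theta_0$ gains from the schedule, and the subscription threshold is $\theta_0$. Let $n(y)=\bar G(T(y))$, with $\bar G=0$ above $\theta_{\max}$. The moments and the reward traffic $Z$ are
$$M_1=\int n\,dy,\qquad M_2=\int2yn\,dy,\qquad Z=\int S'n\,dy=\Phi m\int\frac nP\,dy.$$
Let $\mathbb E_n$ denote expectation under the density $n/M_1$ on the interval $Y=\{n>0\}$. Set
$$t_1=\frac1{\mathbb E_n[1/P]}=\frac{\Phi mM_1}Z,\qquad t_2=\bar G^{-1}(J).$$
Both lie in $[\theta_0,\theta_{\max})$. Write $\xi_t(\theta)=(\theta-t)_+/\Phi$, and let $\Lambda=-\ln\bar G$, which is convex and increasing.

**Step 1: $M_1\le M_1(\xi_{t_1})$.** Let $y_0$ be the first point of $Y$ with $P(y_0)\ge t_1$. It exists because $t_1$ is a mean of $P$. Let $\sigma\ge0$ be a subgradient of $\Lambda$ at $c=t_1+\Phi y_0<\theta_{\max}$.

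For $y<y_0$, we have $P+\Phi y<t_1+\Phi y<c$. For $y\ge y_0$ in $Y$, we have $c\le t_1+\Phi y\le P+\Phi y<\theta_{\max}$. In both cases, convexity gives
$$\Lambda(P+\Phi y)-\Lambda(t_1+\Phi y)\ge\sigma(P-t_1).$$
Hence $\bar G(t_1+\Phi y)\ge n(y)\,(1+\sigma(P(y)-t_1))$ on $Y$. Integrating and using $\mathbb E_nP\ge t_1$ proves the claim.

**Step 2: $t_2\ge\frac89t_1$.** Let $\nu(y)=\int_y^\infty n/M_1$. Under $\mathbb E_n$, the variable $\nu$ is uniform on $[0,1]$, so $\mathbb E_n[2\nu]=1$. Moreover,
$$\mathbb E_n\Big[\frac{2\nu}{\bar G(T)}\Big]=\frac2{M_1}\int\nu\,dy=\frac{M_2}{M_1^2}=\frac1{\bar G(t_2)}.$$
The function $1/\bar G=e^\Lambda$ is convex and strictly increasing. Jensen's inequality therefore gives $t_2\ge\mathbb E_n[2\nu T]\ge\mathbb E_n[2\nu P]$. By Cauchy–Schwarz,
$$\frac{t_2}{t_1}\ge\mathbb E_n[2\nu P]\;\mathbb E_n[1/P]\ge\big(\mathbb E_n\sqrt{2\nu}\big)^2=\frac89.$$

**Step 3: The lottery.** Let $\eta=3/4$ for uniform types and $\eta=1/2$ otherwise. We claim that $J(\xi_t)\ge\eta\bar G(t)$. For uniform types, this holds with equality. In general, log-concavity makes $L(t)=\int_t^\infty\bar G/\bar G(t)$ nonincreasing, so
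$$\int(\theta-t)_+^2g\,d\theta=2\int_t^{\theta_{\max}}L\bar G\le2L(t)^2\bar G(t).$$
Since $\int(\theta-t)_+g\,d\theta=L(t)\bar G(t)$, the claim follows.

Take $t=\min\{t_1,t_2\}$, $\omega=\Phi m/t$, and $\varepsilon=\eta M_1/M_1(\xi_t)$. Step 1 gives $\varepsilon\le1$. The lottery $(\omega,\varepsilon)$ is neutral because $t\ge\theta_0$. By Step 2 and $\eta\le8/9$, its reward traffic is $\eta Zt_1/t\le Z$. It creates $\eta M_1$ slots, and its effective reach is at least $\eta\bar G(t)\ge\eta J$. By (1), it earns at least $\eta$ times the ad revenue of $S$.

**Step 4: Sharpness.** Consider the cap $S(x)=\omega_B\min\{x,B/(2a)\}$, whose loads are $\min\{x_{\omega_B},B/(2a)\}$. As $A\to\infty$, its ad revenue divided by $V$ tends to $\bar G(\theta_0)$. This is close to one for small $F$.

Under any lottery, the load divided by $\theta$ is nondecreasing, by Step 1 of Appendix C. Lemma 1 and (2) give $W\le V(\mathbb E\theta)^2/\mathbb E[\theta^2]$. The last ratio is $3/4$ for uniform types. For the unit exponential distribution truncated to $[0,\theta_{\max}]$, which has log-concave $\bar G$, it tends to $1/2$ as $\theta_{\max}\to\infty$. ∎

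## Appendix J: Proof of Theorem 5

**Step 1: Upper bound.** By Proposition 4, no type below $\theta_0$ subscribes under any lottery. Hence $\hat\Pi^{\rm L}\le R_0+V$.

The schedule $S=0$ earns $R_0$. Next, consider $S(x)=\bar z\,\mathbf 1_{\{x\ge B/(2a)\}}$, under which every user watches either $0$ or $B/(2a)$ ads. Since $u$ is unbounded, each positive type chooses the latter when $\bar z$ is large enough. The ad revenue thus tends to $V$ as $\bar z\to\infty$. Therefore $\hat\Pi^{\rm S}\ge\max\{R_0,V\}$.

**Step 2: The market.** Let $m$ be large. Set $Q=m-1$, $F=\ln m$, $\Phi=1$, $\theta_{\max}=2m$, and $B=a=4F$. Then $\theta_0=1$, the assumption on $\theta_{\max}$ holds, and $V=\varphi(1/2)=F$. Let the types follow
$$(1-\delta)\,\mathcal U[2-\delta,2]+\delta\,\mathcal U[0,2m].$$

Consider the lottery $(\omega,\varepsilon)=(1/\delta,1/4)$, whose traffic is finite. By Proposition 4, all types above $4/3$ subscribe. Subscribers watch $(\theta-m\delta)_+/4$ ads, and no user watches more than $m/2$. With $s=1$ in (1), the total revenue tends to $F+\varphi(1/2)=2F$ as $\delta\to0$.

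**Step 3: Schedules.** Fix any schedule $S$. Suppose a type $\theta\le2$ subscribes, watches $x$ ads, and receives $z=S(x)$. This user could cancel the plan and watch the same ads, so
$$\theta\ln\frac{m+z}{1+z}\ge\ln m.$$
This implies $z\le\sqrt m$. The user could also keep the plan and watch nothing, so $x\le\theta\ln(1+z/m)\le2/\sqrt m$.

By (1), such a user contributes at most $F+Bx\le F(1+8/\sqrt m)$. A non-subscriber contributes at most $V=F$. The remaining users have mass at most $\delta$ and contribute at most $2F$ each. Hence
$$\hat\Pi^{\rm S}\le F\big(1+8/\sqrt m+\delta\big).$$

Ad slot differentiation amounts to applying (1) separately to subscribers and non-subscribers. The bounds above hold for every choice of fill rates, so they cover that case too. Letting $\delta\to0$ and then $m\to\infty$ completes the proof. ∎
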